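# One Good Direction: A Short Proof of the False Positive Bound for Projection Hash Bloom Filters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Projection Hash Bloom Filter (PHBF) of Bhattacharya, Gudesa, Bagchi and Bedathur hashes keys by projecting them onto selected random directions. Their main theorem concerns the filter with one bin per direction. It says that $O(\log(1/\varepsilon))$ directions give an expected false positive rate of $\varepsilon$ once the means of the key and query distributions are far enough apart, for data that has finite variance, is bounded, or is Gaussian. We prove all three cases by one union bound, applied to the first sampled direction that keeps the means apart. The proof covers the selection routine, with ties broken in sampling order. The original statement does not say whether its separation constants may depend on $\varepsilon$. Ours do in the finite variance and Gaussian cases, and we show that these two cases are false otherwise. In the bounded case, one constant serves every $\varepsilon$.

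## 1 INTRODUCTION

A Bloom filter can be made smaller when the keys it stores look different from the queries it must reject. Bhattacharya et al. [1] exploit this with PHBF, which samples random unit vectors and keeps those that best separate the keys from a set of negative queries. Let $n$ keys in $\mathbb R^d$ and the queries come from two distributions whose means are $\ell$ apart. Theorem 4.1 of [1] states that, with one bin per vector, an expected false positive rate (FPR) of $\varepsilon$ is achieved by $-c_1\ln\varepsilon+c_2$ vectors selected from $-c_3d\ln\varepsilon+c_4d$ samples, provided that

$$\ell>C_1d\sqrt n,\qquad \ell>C_2\,d\sum_{i=1}^d(b_i-a_i)^2\ln n,\qquad\text{or}\qquad \ell>C_3\,d\ln n .$$

These conditions apply, in order, to data with finite variance, data whose coordinates have ranges of length $b_i-a_i$, and Gaussian data.

The argument in [1], the only earlier one we know of, has three drawbacks:

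- Each case needs its own integral against the law of the largest projected key, followed by its own amplification step.
- The sampled directions are controlled through two estimates of a beta integral.
- The amplification multiplies the expected FPRs of the partitions as though they were independent, although they share the keys and the query. This would drive the FPR to zero as vectors are added. However, the filter always accepts the convex hull of the keys.

In this paper we follow a single vector. At least half of all directions keep the projected means more than $\ell/(2\sqrt d)$ apart, so such a direction appears early in the sample. It rejects the query unless some data point is projected far from its own mean. The assumption on the data enters only in bounding the probability of that event.

### 1.1 Contributions

(1) We give a short, self-contained proof of the three cases of the theorem of [1]. It applies both to the queries used for selection and to fresh queries. The constants $c_j$ are absolute. The constants $C_1$ and $C_3$ depend on $\varepsilon$ and the variance, and $C_2$ depends only on the scale of the ranges (Section 4).

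(2) For the queries used for selection, and for fixed $\varepsilon$ and variance, the proof needs only separations of order $\sqrt{dn}$, $\sqrt{d\sum_i(b_i-a_i)^2}$ and $\sqrt{d\ln n}$ in the three cases (Section 4).

(3) We show that $C_1$ and $C_3$ cannot be independent of $\varepsilon$, and that $C_2$ cannot be independent of the scale (Section 5).

## 2 RELATED WORK

The standard Bloom filter [3] uses space linear in the number of keys. Its classical analysis also treats dependent events as independent, as Bose et al. [4] pointed out. Learned Bloom filters [8] save space by using a model of the data. For these, Mitzenmacher [10] distinguishes the FPR on a test set from the FPR on the query distribution, and we bound both analogous quantities.

Casale et al. [5] use random projections to approximate membership in a convex hull. The one-class classifier FROCC [2] includes the interval test studied here, without the selection phase. Its stability analysis uses the fact that this test depends only on the convex hull of the data, which is also the basis of our lower bounds.

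The work closest to our argument is that of Kushnir et al. [9]. They scan random directions until one separates two Gaussians, and show that a constant expected number suffices at separation of order $\sqrt d$ standard deviations. Our use of the first good direction is the same idea. Schavemaker [11] computes the exact probability that a random direction separates two balls. Calculation 4.3 is a standard estimate, versions of which appear in [6, 9]. Calculation 4.5 uses the familiar leave-one-out symmetry of learning theory [7]. What we add is the reduction of PHBF, including its selection phase, to these elementary facts.

## 3 THE FILTER

We use the model in which the theorem of [1] is analyzed. It has $\delta=1$ bin per partition, and this bin is the range of the projected keys. As in the calculations of [1, Section 4], projections are plain inner products. (The normalized hash in Equation (1) of [1] identifies $x$ with $-x$, so no separation of means could suffice for it.)

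The following are drawn independently:

(1) the keys $X=(x_1,\dots,x_n)$, from a distribution $\mathcal D^+$ with mean $\mu_X$;

(2) the queries $Y=(y_1,\dots,y_q)$, for any $q\ge1$, from a distribution $\mathcal D^-$ with mean $\mu_Y$;

(3) the candidates $v_1,\dots,v_N$, uniformly from the unit sphere of $\mathbb R^d$.

A vector $v$ *accepts* a point $z$ if

$$\min_{x\in X}\langle v,x\rangle\le\langle v,z\rangle\le\max_{x\in X}\langle v,x\rangle,$$

and *rejects* it otherwise.

*Vector selection.* The routine SelectVectors of [1] scores a candidate by the number of bins in which $X$ and $Y$ collide. With one bin, the score is 1 if the candidate accepts some point of $Y$, and 0 otherwise. The $k\le N$ candidates of lowest score are kept. No rule for ties is given in [1], and we break them in sampling order. Breaking them at random gives the same distribution, since the candidates are i.i.d.

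*Queries.* The filter accepts a point if all $k$ kept vectors do. The *expected FPR on $Y$* is the expected fraction of $Y$ that is accepted. By symmetry, it is the probability that $y_1$ is accepted. The *expected FPR on fresh queries* is the probability of accepting a further independent point $y_0\sim\mathcal D^-$.

If $n=1$, every candidate almost surely rejects a query different from the key. We therefore assume $n\ge2$ throughout.

## 4 THEORETICAL BOUNDS ON FPR

Let $\ell=\|\mu_X-\mu_Y\|$. We consider three assumptions, with $\sigma,B>0$.

- $\mathbf A_1$: Every coordinate of $\mathcal D^+$ and of $\mathcal D^-$ has variance at most $\sigma^2$.
- $\mathbf A_2$: Under each distribution, coordinate $i$ lies in an interval of length at most $b_i-a_i$. We write $B^2=\sum_{i=1}^d(b_i-a_i)^2$.
- $\mathbf A_3$: Both distributions are Gaussian, with variance at most $\sigma^2$ in every direction.

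Each is implied by the corresponding assumption of [1], on taking $\sigma=\max(\sigma_X,\sigma_Y)$, or the longer of the two ranges of each coordinate. We do not need the coordinates to be independent.

**Theorem 4.1.** *Let $0<\varepsilon<1$, $k=\lceil\log_2(2/\varepsilon)\rceil$ and $N\ge k$. Put $M=n+1$ for queries from $Y$, and $M=n+1+N$ for fresh queries. The filter of Section 3 has expected FPR at most $\varepsilon$ in each of the following cases:*

(1) *$\mathbf A_1$ holds and $\ell\ge8\sigma\sqrt{dM/\varepsilon}$.*

(2) *$\mathbf A_2$ holds and $\ell\ge4B\sqrt d$.*

(3) *$\mathbf A_3$ holds and $\ell\ge6\sigma\sqrt{d\ln(8M/\varepsilon)}$.*

The theorem of [1] is the following consequence.

**Corollary 4.2.** *Let $0<\varepsilon<1$, $k=\lceil\log_2(2/\varepsilon)\rceil$ and $k\le N\le Kd$. For both kinds of query, the expected FPR is at most $\varepsilon$ in each of the following cases:*

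(1) *$\mathbf A_1$ holds and $\ell>C_1d\sqrt n$, where $C_1=8\sigma\sqrt{(K+2)/\varepsilon}$.*

(2) *$\mathbf A_2$ holds and $\ell>C_2\,dB^2\ln n$, where $C_2=6/B$.*

(3) *$\mathbf A_3$ holds and $\ell>C_3\,d\ln n$, where $C_3=12\sigma\sqrt{\ln(8(K+2)/\varepsilon)}$.*

Note that $k\le-\ln\varepsilon/\ln2+2$. Taking $N=kd$ and $K=k$ gives the vector counts stated in [1], and any other budget $K=-c_3\ln\varepsilon+c_4$ is covered as well. The constants $C_1$ and $C_3$ are then independent of $n$ and $d$. In $C_2$, we may replace $B$ by any positive lower bound, such as the range of one coordinate.

The proof rests on two calculations. A third is needed only for fresh queries. Table 1 fixes the terms they use.

**Table 1: Terms used in the proof**

| Term | Definition |
|---|---|
| $r$ | $\ell/(4\sqrt d)$ |
| $v$ is *wide* | $\lvert\langle v,\mu_X-\mu_Y\rangle\rvert>2r$ |
| $z$ *strays along* $v$ | $\lvert\langle v,z-\mu\rangle\rvert>r$, where $\mu$ is the mean of the distribution of the data point $z$ |
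| $\eta$ | Probability that $z$ strays along an independent uniform unit vector, maximized over $z\sim\mathcal D^+$ and $z\sim\mathcal D^-$ |

**Calculation 4.3.** *If $\ell>0$, a uniform unit vector is wide with probability at least $1/2$.*

*Proof.* Rotate so that $\mu_X-\mu_Y$ lies on the first axis. Write the vector as $g/\|g\|$, where $g=(g_1,g')$ is standard Gaussian. It fails to be wide exactly when $4dg_1^2\le\|g\|^2$, that is, when $|g_1|\le\|g'\|/\sqrt{4d-1}$. Since $|g_1|$ is independent of $g'$ and has density below 1, this has probability at most

$$\frac{\mathbb E\|g'\|}{\sqrt{4d-1}}\le\sqrt{\frac{d-1}{4d-1}}<\frac12.\qquad\square$$

**Calculation 4.4.** *If $\ell>0$ and $1\le k\le N$, the expected FPR on $Y$ is at most $2^{-k}+2(n+1)\eta$.*

*Proof.* Let $w$ be the first wide vector among $v_1,\dots,v_k$. It fails to exist with probability at most $2^{-k}$. For each data point $z$, independence gives

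$$\Pr\{w\text{ exists and }z\text{ strays along }w\}\le\sum_{i=1}^k\Pr\{v_1,\dots,v_{i-1}\text{ are not wide}\}\cdot\eta\le2\eta.\tag{1}$$

If $w$ accepts a query $y$, then $y$ or some key strays along $w$. Otherwise the keys and $y$ would project into two intervals of radius $r$ whose centers are more than $2r$ apart.

Now suppose the filter accepts $y_1$. Then every kept vector has score 1, so every candidate does, and the kept vectors are $v_1,\dots,v_k$. Hence either $w$ does not exist, or it accepts $y_1$ and one of $x_1,\dots,x_n,y_1$ strays along it. A union bound with (1) gives the result. $\square$

**Calculation 4.5.** *If $\ell>0$ and $1\le k\le N$, the expected FPR on fresh queries is at most $2^{-k}+2(n+1+N)\eta$.*

*Proof.* Outside an event of probability $2^{-k}+2(n+1)\eta$, the vector $w$ exists and none of $x_1,\dots,x_n,y_0$ strays along it. Suppose that this is so and that the filter accepts $y_0$. Since $w$ rejects $y_0$, it was not kept. As $w$ is among the first $k$ candidates, it must have score 1, and some kept vector $v_t$ must have score 0. Thus, for some $j\in\{1,\dots,q\}$ and $t\in\{1,\dots,N\}$, both of the following occur:

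- $w$ exists and $y_j$ strays along it;
- among the $q$ points $y_i$ with $0\le i\le q$ and $i\ne j$, the vector $v_t$ accepts $y_0$ and no other.

Fix $j$ and $t$. The first event has probability at most $2\eta$ by (1), and is determined by $y_j$ and the candidates. Given these and $X$, the other $q$ points are i.i.d., so the second event has conditional probability at most $1/q$. Summing over the $qN$ pairs $(j,t)$ adds at most $2N\eta$. $\square$

*Proof of Theorem 4.1.* The expected FPR is at most $2^{-k}+2M\eta$, and $2^{-k}\le\varepsilon/2$. It suffices to show that $\eta\le\varepsilon/(4M)$. Let $z$ be a data point with mean $\mu$, and let $v$ be an independent uniform unit vector.

(1) $\mathbf A_1$. We have $\mathbb E\langle v,z-\mu\rangle^2=\mathbb E\|z-\mu\|^2/d\le\sigma^2$. Chebyshev's inequality gives $\eta\le\sigma^2/r^2=16d\sigma^2/\ell^2\le\varepsilon/(4M)$.

(2) $\mathbf A_2$. Both $z$ and $\mu$ lie in a box of diameter at most $B\le r$, so $\eta=0$.

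(3) $\mathbf A_3$. Given $v$, the variable $\langle v,z-\mu\rangle$ is a centered Gaussian of variance at most $\sigma^2$. Hence $\eta\le2e^{-r^2/(2\sigma^2)}=2e^{-\ell^2/(32d\sigma^2)}\le\varepsilon/(4M)$. $\square$

*Proof of Corollary 4.2.* We check that each condition implies its counterpart in Theorem 4.1. Case (1) follows from $M\le n+1+Kd\le(K+2)nd$. Case (2) follows from $\ln n>2/3$. For case (3), put $L=\ln(8(K+2)/\varepsilon)>1$. Using $\ln d\le d-1$ and $\ln n>2/3$, we get

$$\ln(8M/\varepsilon)\le L+\ln n+\ln d\le Ld(1+\ln n)\le4Ld\ln^2n.\qquad\square$$

### 4.1 Practical Considerations

The bound $2^{-k}+2M\eta$ separates the role of the hash functions from that of the data. Each additional hash function halves the first term. For queries from $Y$, the second term depends only on $n$ and the two distributions. For example, under $\mathbf A_1$ with $\ell>Cd\sqrt n$ for any fixed $C>0$, it is at most $48\sigma^2/(C^2d)$.

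The guarantee already holds for $N=k$, so it does not require oversampling. Like the theorem of [1], it concerns $\delta=1$. We make no claim about selection with more bins.

## 5 LOWER BOUNDS ON FPR

We now show that the constants in Corollary 4.2 must depend on $\varepsilon$ and on the scale as stated in Section 1.1.

**Proposition 5.1.** *Let $n\ge2$ and $\delta=1$. The following hold for both kinds of query, for any number of vectors and any rule for choosing them.*

(1) *For every $\ell\ge\sigma\sqrt{dn}$, there are distributions satisfying $\mathbf A_1$, with means $\ell$ apart, whose expected FPR is at least $\sigma^2dn/(18\ell^2)$.*

(2) *For every $C$, there are distributions satisfying $\mathbf A_2$, with $d=1$ and $\ell>CB^2\ln n$, whose expected FPR is at least $1/2$.*

(3) *If $n\ge d+1$ and both distributions are nondegenerate Gaussians, the expected FPR is at least a positive number that depends only on $n$ and the distributions.*

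*Proof.* Every vector accepts the whole convex hull of $X$. In each case we bound from below the probability that the query lies in this hull without being a key.

(1) Put $p=d\sigma^2/(16\ell^2)$, so that $np\le1/16$. Let $u$ be parallel to $(1,\dots,1)$, with $\|u\|=\ell/(1/2-p)\le4\ell$. Let each key be $u$ with probability $p$ and $0$ otherwise, and let the query always be $u/2$. The means are $\ell$ apart, and each coordinate has variance at most $p\|u\|^2/d\le\sigma^2$. The query lies in the hull whenever exactly one key equals $u$. This has probability

$$np(1-p)^{n-1}\ge\frac{15}{16}\,np\ge\frac{\sigma^2dn}{18\ell^2}.$$

(2) Let the keys be uniform on $\{0,3\lambda\}$ and let the query always be $\lambda$. The query lies in the hull with probability $1-2^{1-n}\ge1/2$. Here $\ell/B^2=1/(18\lambda)$, which exceeds $C\ln n$ for small $\lambda>0$.

(3) The hull almost surely has nonempty interior, and the query is independent of it with an everywhere positive density. $\square$

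Suppose $C_1$ or $C_3$ were fixed independently of $\varepsilon$. Parts (1) and (3) give instances that meet the separation condition, yet whose FPR stays above a positive number for all $k$ and $N$. No smaller target can be reached. This happens already for $d=1$, where all meanings of variance agree.

Part (1) also shows that, for queries from $Y$ and $\varepsilon<1/18$, the threshold in Theorem 4.1(1) is optimal up to an absolute constant factor.

## 6 CONCLUSIONS

We proved the false positive bound for the one-bin PHBF by following the first wide vector in the sample. A single union bound gives an expected FPR of at most $2^{-k}+2(n+1)\eta$ on $Y$, and each of the three assumptions on the data supplies a one-line estimate of $\eta$. This yields the theorem of [1] for every target $\varepsilon$. The separation constants depend on $\varepsilon$ only in the finite variance and Gaussian cases, where the convex hull of the keys makes this unavoidable.

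## REFERENCES

[1] Arindam Bhattacharya, Chathur Gudesa, Amitabha Bagchi, and Srikanta Bedathur. 2022. New Wine in an Old Bottle: Data-Aware Hash Functions for Bloom Filters. *PVLDB* 15, 9, 1924–1936.

[2] Arindam Bhattacharya, Sumanth Varambally, Amitabha Bagchi, and Srikanta Bedathur. 2020. FROCC: Fast Random projection-based One-Class Classification. arXiv:2011.14317.

[3] Burton H. Bloom. 1970. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM* 13, 7.

[4] Prosenjit Bose, Hua Guo, Evangelos Kranakis, Anil Maheshwari, Pat Morin, Jason Morrison, Michiel Smid, and Yihui Tang. 2008. On the false-positive rate of Bloom filters. *Inf. Process. Lett.* 108, 4.

[5] Pierluigi Casale, Oriol Pujol, and Petia Radeva. 2014. Approximate polytope ensemble for one-class classification. *Pattern Recognit.* 47, 2.

[6] Sanjoy Dasgupta and Yoav Freund. 2008. Random projection trees and low dimensional manifolds. In *STOC*.

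[7] David Haussler, Nick Littlestone, and Manfred K. Warmuth. 1994. Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.* 115, 2.

[8] Tim Kraska, Alex Beutel, Ed H. Chi, Jeffrey Dean, and Neoklis Polyzotis. 2018. The Case for Learned Index Structures. In *SIGMOD*.

[9] Dan Kushnir, Shirin Jalali, and Iraj Saniee. 2017. Linear Time Clustering for High Dimensional Mixtures of Gaussian Clouds. arXiv:1712.07242.

[10] Michael Mitzenmacher. 2018. A Model for Learned Bloom Filters and Optimizing by Sandwiching. In *NeurIPS*.

[11] Olov Schavemaker. 2025. Separating balls with partly random hyperplanes with a view to partly random neural networks. arXiv:2505.10470.
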